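# A Short Convergence Proof for the Hybrid Approximate Proximal Method in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the main convergence theorem of Ceng, Mordukhovich and Yao for their hybrid approximate proximal method. The method seeks a weakly efficient point of a cone-convex mapping from a Hilbert space to an ordered Banach space that also solves a monotone Lipschitz variational inequality. Under their joint solvability, quasicompleteness, continuity, parameter and error assumptions, every nonterminating run converges weakly to such a point. We derive this from two elementary inequalities and a separation argument, without scalarizing multipliers, subdifferential calculus, maximal monotone operators or weak\* compactness. The proof needs only a special case of their continuity assumption and no positive lower bound on the relaxation parameters. It also covers the relative version of the method.

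**Keywords** Vector optimization · Proximal points · Extragradient method · Variational inequalities · Weak convergence

## 1 Introduction and Overview

We begin by recalling the two methods from which the hybrid algorithm is built, and then explain how its analysis can be shortened.

The *proximal point method*, studied in exact and inexact forms by Rockafellar [1], minimizes a convex function through a sequence of quadratically regularized problems. Bonnel, Iusem and Svaiter [2] extended it to mappings $F$ with values in a Banach space ordered by a cone $C$. Their next iterate is any weakly efficient point of a regularization of $F$ on the current sublevel set. Ceng and Yao [3] added errors and a relaxation step. The *extragradient method* of Korpelevich [4] solves a monotone Lipschitz variational inequality with two projections per iteration.

Ceng, Mordukhovich and Yao [5] combined these schemes into the *hybrid approximate proximal method* (HAPM). Their main result, [5, Theorem 3.1], concerns weak convergence of its absolute version. Their proof attaches a multiplier from the dual cone to each subproblem and applies subdifferential calculus to the resulting scalar problem. It then passes to a weak\* convergent subnet of the multipliers and shows that the limit is nonzero. The variational inequality is handled through the maximal monotonicity of a sum of operators.

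We know of no other proof of this theorem, but several later papers are related. Chuong, Mordukhovich and Yao [6] developed hybrid algorithms for efficient solutions. Bento, Ferreira and Pereira [7] gave a brief analysis of an exact finite-dimensional method defined by nonlinear scalarization. The work closest in spirit to ours is that of Bento, Cruz Neto, López, Soubeyran and Souza [8]. For the finite-dimensional multiobjective proximal method, they replaced the optimality condition of a scalarized subproblem by a necessary condition for weak Pareto optimality.

Our objective is to prove [5, Theorem 3.1] in its full generality from two inequalities, one for each half of the iteration. Both contain a free test point. Testing at a common solution gives a single recursion that drives all residuals to zero at once. Testing at other points identifies the weak cluster points. The proximal inequality says that a certain vector lies outside $\operatorname{int}C$. This property survives norm limits, so no multipliers have to be produced or followed.

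The ingredients are classical. The proximal inequality is an instance of the familiar link between weak efficiency and the vector variational inequalities introduced by Giannessi [9]. The extragradient estimate is Korpelevich's, with a free test point as in Nemirovski [10]. We also use a Dini-type lemma and the arguments of Minty [11] and Opial [12]. The existence of iterates and the absorption of square-summable errors follow the ideas in [2, 5]. All of these arguments are written out below; the contribution is their arrangement into a short proof.

Section 2 fixes the setting and proves three elementary propositions. Section 3 proves the main theorem, and Sect. 4 adapts the proof to the relative version of HAPM. The Bregman variant in [5, Sect. 4] is not considered.

## 2 Problem Formulation and Preliminaries

Throughout, $X$ is a real Hilbert space and $\Omega\subset X$ is nonempty, closed and convex. The real Banach space $Y\ne\{0\}$ is ordered by a closed, convex, pointed cone $C$ with nonempty interior. We write $\xi\preceq\eta$ if $\eta-\xi\in C$, and $\xi\prec\eta$ if $\eta-\xi\in\operatorname{int}C$. Note that $C+\operatorname{int}C\subset\operatorname{int}C$. Put
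$$C^+:=\{h\in Y^*\mid \langle \xi,h\rangle\ge0\text{ for all }\xi\in C\}.$$
By separation, $C^+\neq\{0\}$, and $\xi\in C$ if and only if $\langle\xi,h\rangle\ge0$ for all $h\in C^+$. Each nonzero $h\in C^+$ is positive on $\operatorname{int}C$. We adjoin to $Y$ a greatest element $\infty_C$, at which each such $h$ takes the value $+\infty$.

The following *standing assumptions* are those of [5].

- The mapping $F:X\to Y\cup\{\infty_C\}$ is *$C$-convex*: $F((1-s)x+sv)\preceq(1-s)F(x)+sF(v)$ for $s\in(0,1)$. It is *positively lower semicontinuous*: $\langle F(\cdot),h\rangle$ is lower semicontinuous for every $h\in C^+\setminus\{0\}$. The set $\operatorname{dom}F:=F^{-1}(Y)$ meets $\Omega$. Only the restriction of $F$ to $\Omega$ will matter.
- The mapping $A:\Omega\to X$ is $k$-Lipschitz and *monotone*: $\langle Ax-Av,x-v\rangle\ge0$ for $x,v\in\Omega$.

A point $p\in K$ is *weakly efficient* for a mapping $G$ on $K$ if no $v\in K$ satisfies $G(v)\prec G(p)$. Let $VO(\Omega,F)$ be the set of weakly efficient points of $F$ on $\Omega$, and put
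$$VI(\Omega,A):=\{u\in\Omega\mid\langle Au,v-u\rangle\ge0\text{ for all }v\in\Omega\},\qquad S:=VO(\Omega,F)\cap VI(\Omega,A).$$
The metric projection $P_\Omega$ satisfies
$$\langle x-P_\Omega x,\,v-P_\Omega x\rangle\le0\qquad(x\in X,\ v\in\Omega).\tag{1}$$

**Proposition 2.1** (Proximal Inequality) *Let $K\subset\Omega\cap\operatorname{dom}F$ be convex, $w\in X$ and $e\in Y$. If $p$ is weakly efficient for $G:=F+\frac12\|\cdot-w\|^2e$ on $K$, then*
$$F(p)-F(v)+\langle w-p,v-p\rangle e\notin\operatorname{int}C\qquad\text{for all }v\in K.$$

*Proof* Call this vector $\xi$. For $s\in(0,1)$, convexity and expansion of the square give
$$G(p)-G(p+s(v-p))\succeq s\Big(\xi-\frac s2\|v-p\|^2e\Big).$$
If $\xi\in\operatorname{int}C$, the right-hand side lies in $\operatorname{int}C$ for small $s$, contradicting weak efficiency. □

**Proposition 2.2** (Extragradient Inequality) *Let $x\in\Omega$, $\lambda>0$, $y=P_\Omega(x-\lambda Ax)$ and $t=P_\Omega(x-\lambda Ay)$. Then, for all $v\in\Omega$,*
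$$\|t-v\|^2\le\|x-v\|^2-(1-\lambda k)\big(\|x-y\|^2+\|y-t\|^2\big)+2\lambda\langle Av,v-y\rangle.\tag{2}$$

*Proof* By (1), $\langle x-\lambda Ay-t,v-t\rangle\le0$ and $\langle x-\lambda Ax-y,t-y\rangle\le0$. Adding and doubling, we obtain
$$\|t-v\|^2-\|x-v\|^2+\|x-y\|^2+\|y-t\|^2\le2\lambda\langle Ay,v-y\rangle+2\lambda\langle Ax-Ay,t-y\rangle.$$
By monotonicity, the first term on the right is at most $2\lambda\langle Av,v-y\rangle$. By Lipschitz continuity, the second is at most $\lambda k(\|x-y\|^2+\|y-t\|^2)$. □

**Proposition 2.3** (Dini Property) *Let $g_0\succeq g_1\succeq\cdots$ in $Y$, with $\inf_n\langle g_n,h\rangle\le0$ for every $h\in C^+$. If $d\in\operatorname{int}C$, then $g_n\prec d$ for all large $n$.*

*Proof* The increasing union $D:=\bigcup_n(g_n+\operatorname{int}C)$ is open and convex, and we must show that $d\in D$. Otherwise, separation gives $h\in Y^*\setminus\{0\}$ with $\langle d,h\rangle\le\langle g_n+\xi,h\rangle$ for all $n$ and all $\xi\in\operatorname{int}C$, hence for all $\xi\in C$. Scaling $\xi$ shows that $h\in C^+$. Taking $\xi=0$ gives the contradiction $0<\langle d,h\rangle\le\inf_n\langle g_n,h\rangle\le0$. □

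## 3 Absolute Hybrid Approximate Proximal Algorithm

The absolute version of HAPM uses a bounded sequence $\alpha_n>0$, unit vectors $e_n\in\operatorname{int}C$, errors $\theta_n\in X$, step sizes $\lambda_n>0$ and relaxation parameters $\beta_n,\gamma_n\in[0,1]$.

**Algorithm 1**

*Initialization:* Start from $x_0\in\Omega\cap\operatorname{dom}F$.

*Stopping Rule:* If $x_n\in VO(\Omega,F)$, keep all later iterates equal to $x_n$.

*Iterative Step:* Otherwise, compute
$$y_n=P_\Omega(x_n-\lambda_nAx_n),\qquad t_n=P_\Omega(x_n-\lambda_nAy_n),\qquad z_n=\gamma_nx_n+(1-\gamma_n)t_n.$$
Let $\tilde x_n$ be any weakly efficient point of
$$G_n(x):=F(x)+\frac{\alpha_n}2\|x-z_n-\theta_n\|^2e_n\quad\text{on}\quad\Omega_n:=\{x\in\Omega\mid F(x)\preceq F(x_n)\},$$
and set $x_{n+1}=\beta_nx_n+(1-\beta_n)\tilde x_n$.

The errors are required to satisfy
$$\|\theta_n\|\le\sigma_n\max\{\|\tilde x_n-x_n\|,\|\tilde x_n-z_n\|\},\qquad\sigma_n\ge0,\quad\sum_n\sigma_n^2<\infty.\tag{3}$$
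The statement of [5, Theorem 3.1] refers to the first of these two norms, while its proof uses the second. Condition (3) covers both readings.

We impose two further assumptions.

**(A)** If $\{v_n\}\subset\Omega$, $v_0=x_0$ and $F(v_{n+1})\preceq F(v_n)$ for all $n$, then $F(u)\preceq F(v_n)$ for all $u\in S$ and all $n$.

**(B′)** If $v_n\rightharpoonup v$ with $v_n,v\in\Omega\cap\operatorname{dom}F$, then $\langle F(v_n),h\rangle\to\langle F(v),h\rangle$ for every $h\in C^+$.

Assumption (A) is the quasicompleteness assumption of [5]. Assumption (B) of [5] requires that
$$\langle F(v_n)-F(v_n'),h_n\rangle-\langle F(v)-F(v_n'),h\rangle\to0$$
whenever $v_n\rightharpoonup v$ in $\Omega$, $v_n'\in\Omega$, $\|v_n-v_n'\|\to0$ and $h_n\to h$ weakly in $C^+$. Taking $v_n'=v_n$ and $h_n=h$ yields (B′). The next theorem therefore contains [5, Theorem 3.1], which also assumes $\inf_n\beta_n>0$.

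**Theorem 3.1** (Well-Posedness and Convergence of the Absolute Version) *Under the standing assumptions, let $S\ne\emptyset$, and let (3), (A) and (B′) hold. Suppose that, for constants $\delta,a,b,c$ and all $n$,*

(i) $0\le\beta_n\le1-\delta<1$;

(ii) $0<a\le\lambda_n\le b<1/k$;

(iii) $0\le\gamma_n\le c<1$.

*Then Algorithm 1 is well defined. If $x_n\notin VO(\Omega,F)$ for all $n$, then $\{x_n\}$ converges weakly to a point of $S$.*

Before the proof, we give one more reason to avoid multipliers. Assumption (B) concerns sequences, whereas [5] applies it along a subnet of multipliers. That subnet cannot always be replaced by a subsequence.

**Example 3.2** (Multipliers with No Convergent Subsequence) Take $X=\Omega=\mathbb R$, $Y=\ell^\infty$ with its usual order, $A=0$ and $F(x)=\frac12x^2\mathbf 1$, where $\mathbf 1=(1,1,\dots)$. Then $S=\{0\}$, and (A) and (B) hold. Let $x_0=\alpha_n=1$, $\beta_n=\lambda_n=\frac12$ and $\gamma_n=\theta_n=0$. Let $e_n$ have $n$th coordinate $1$ and all other coordinates $\frac12$.

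The point $\tilde x_n=x_n/2$ is admissible because it minimizes the $n$th coordinate of $G_n$. This choice gives $x_n=(3/4)^n$. If $\tilde x_n$ minimizes $\langle G_n(\cdot),h_n\rangle$ on $\Omega_n=[-x_n,x_n]$ for a unit vector $h_n\in C^+$, differentiation gives $\langle\mathbf 1-e_n,h_n\rangle=0$. By positivity, $h_n$ is the $n$th coordinate functional. No subsequence of these functionals converges weak\*.

*Proof of Theorem 3.1* There are four steps.

**Step 1:** *Existence of iterates.* Suppose that $x_n\in\Omega\cap\operatorname{dom}F$ and that the stopping rule does not apply. The set $\Omega_n$ contains $x_n$. It is closed and convex, being defined in $\Omega$ by the inequalities $\langle F(x),h\rangle\le\langle F(x_n),h\rangle$ for $h\in C^+\setminus\{0\}$. For any one such $h$, the function $\langle G_n(\cdot),h\rangle$ is finite, lower semicontinuous and strongly convex on $\Omega_n$, so it attains its minimum. The minimizer is weakly efficient because $h$ is positive on $\operatorname{int}C$.

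For every admissible choice of $\tilde x_n$, convexity and (i) give $x_{n+1}\in\Omega_n\subset\operatorname{dom}F$ and
$$0\preceq\delta\big(F(x_n)-F(\tilde x_n)\big)\preceq F(x_n)-F(x_{n+1}).\tag{4}$$
Thus the algorithm is well defined and $\Omega_{n+1}\subset\Omega_n$.

Assume from now on that the stopping rule never applies. Put $q_n(v):=\langle z_n+\theta_n-\tilde x_n,\,v-\tilde x_n\rangle$. Proposition 2.1 gives
$$F(\tilde x_n)-F(v)+\alpha_nq_n(v)e_n\notin\operatorname{int}C\qquad(v\in\Omega_n).\tag{5}$$

**Step 2:** *Fejér-type estimate and vanishing residuals.* Define
$$r_n:=\|x_n-y_n\|+\|y_n-t_n\|+\|z_n-\tilde x_n\|,\qquad\kappa:=\tfrac16(1-c)(1-bk).$$
Since $\|x_n-z_n\|\le\|x_n-t_n\|$, we have $\|x_n-\tilde x_n\|\le r_n$. Hence $\|\theta_n\|\le\sigma_nr_n$ by (3).

Fix $u\in S$. Applying (A) to the sequence $x_0,\tilde x_n,\tilde x_n,\dots$ gives $F(u)\preceq F(\tilde x_n)$. So $u\in\Omega_n$, and (5) forces $q_n(u)\le0$, that is,
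$$\|\tilde x_n-u\|^2\le\|z_n-u\|^2-\|z_n-\tilde x_n\|^2+2\langle\theta_n,\tilde x_n-u\rangle.\tag{6}$$
Since $\langle Au,u-y_n\rangle\le0$, inequality (2) and the convexity of $\|\cdot\|^2$ give
$$\|z_n-u\|^2\le\|x_n-u\|^2-6\kappa\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big).$$
Insert this into (6). As $6\kappa\le1$ and the squares of the three terms of $r_n$ sum to at least $r_n^2/3$, we get
$$\begin{aligned}\|\tilde x_n-u\|^2&\le\|x_n-u\|^2-2\kappa r_n^2+2\sigma_nr_n\|\tilde x_n-u\|\\&\le\|x_n-u\|^2-\kappa r_n^2+\tau_n\|\tilde x_n-u\|^2,\end{aligned}$$
where $\tau_n:=\sigma_n^2/\kappa$ is summable. Choose $N$ with $\tau_n<1$ for $n\ge N$. Convexity and (i) yield
$$(1-\tau_n)\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\delta\kappa r_n^2\qquad(n\ge N).\tag{7}$$
The products $\pi_n:=\prod_{N\le j<n}(1-\tau_j)$ decrease to a limit $\pi_\infty>0$. By (7), the nonnegative sequence $\pi_n\|x_n-u\|^2$ drops by at least $\pi_\infty\delta\kappa r_n^2$ at step $n$. Consequently,
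$$r_n\to0,\qquad\text{and}\qquad\lim_n\|x_n-u\|\ \text{ exists for every }u\in S.\tag{8}$$
In particular, $\{x_n\}$, $\{t_n\}$ and $\{\tilde x_n\}$ are bounded, and $q_n(v)\to0$ for each fixed $v$.

**Step 3:** *Optimality of weak cluster points.* Let $x_{n_j}\rightharpoonup\hat x$. The sets $\Omega_n$ are nested and weakly closed, so $\hat x\in\Omega_n$ for every $n$.

For $v\in\Omega$, relations (2), (8) and (ii) give
$$\langle Av,v-y_n\rangle\ge\frac{\|t_n-v\|^2-\|x_n-v\|^2}{2\lambda_n}\to0.$$
Since $y_{n_j}\rightharpoonup\hat x$, it follows that $\langle Av,v-\hat x\rangle\ge0$. Replace $v$ by $\hat x+s(v-\hat x)$, divide by $s$ and let $s\downarrow0$. This proves $\hat x\in VI(\Omega,A)$.

Suppose that $\hat x\notin VO(\Omega,F)$. Then $F(\hat x)=F(v)+2d$ for some $v\in\Omega$ and $d\in\operatorname{int}C$, and this $v$ lies in every $\Omega_n$. By (B′) along $\{x_{n_j}\}$, Proposition 2.3 applies to $g_n=F(x_n)-F(\hat x)$. Thus, for large $n$,
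$$F(x_n)-F(x_{n+1})\preceq F(x_n)-F(\hat x)\preceq\delta d.\tag{9}$$
Together with (4), this gives
$$F(\tilde x_n)\succeq F(x_n)-d\succeq F(\hat x)-d=F(v)+d.\tag{10}$$
By (5) and (10), $d+\alpha_nq_n(v)e_n\notin\operatorname{int}C$ for large $n$. But these vectors converge in norm to $d\in\operatorname{int}C$, a contradiction. Hence $\hat x\in S$.

**Step 4:** *Uniqueness of the weak cluster point.* Let $u,u'$ be weak cluster points of $\{x_n\}$. Both lie in $S$, so by (8) the sequence
$$2\langle x_n,u-u'\rangle=\|x_n-u'\|^2-\|x_n-u\|^2+\|u\|^2-\|u'\|^2$$
converges. Its limit equals both $2\langle u,u-u'\rangle$ and $2\langle u',u-u'\rangle$, whence $u=u'$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point of $S$. □

**Remark 3.3** (Role of the Continuity Assumption) Assumption (B′) served only to show that $F(\tilde x_n)\succeq F(v)+d$ for large $n$. It can be omitted in two cases.

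*Case I.* If $\beta_n=0$ for all $n$, then $F(\tilde x_n)=F(x_{n+1})\succeq F(\hat x)\succeq F(v)+d$ directly.

*Case II.* Let $\dim Y<\infty$. For $h\in C^+$, the sequence $\langle F(x_n),h\rangle$ is nonincreasing and bounded below by $\langle F(\hat x),h\rangle$. Since $C$ is closed and pointed, $C^+$ spans $Y^*$, so $\{F(x_n)\}$ converges. Hence $F(x_n)-F(x_{n+1})\preceq\delta d$ for large $n$, and (10) follows as before.

## 4 Relative Hybrid Approximate Proximal Algorithm

The same proof gives [5, Theorem 5.1]. Fix $\sigma\in[0,1)$ and unit vectors $h_n\in C^+$, and put $\nu_n:=\alpha_n\langle e_n,h_n\rangle$.

**Algorithm 2** Proceed as in Algorithm 1 with $\beta_n=0$, but take as $x_{n+1}=\tilde x_n$ any point of $\Omega_n$ such that
$$\langle F(\tilde x_n)-F(v),h_n\rangle+\nu_nq_n(v)\le\frac{\sigma\nu_n}2\|\tilde x_n-z_n\|^2\qquad\text{for all }v\in\Omega_n,\tag{11}$$
where $q_n$ is defined as in Step 1. This is [5, Algorithm 3] with the usual definition of the $\varepsilon$-subdifferential written out.

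**Theorem 4.1** (Well-Posedness and Convergence of the Relative Version) *Under the standing assumptions, let $S\ne\emptyset$, and let (3), (A) and conditions (ii), (iii) of Theorem 3.1 hold. Then Algorithm 2 is well defined. Its iterates either stop at a point of $VO(\Omega,F)$ or converge weakly to a point of $S$.*

*Proof* Take $h=h_n$ in Step 1. By the scalar case of Proposition 2.1, the minimizer found there makes the left-hand side of (11) nonpositive. So the iterates exist.

Since $h_n$ is positive on $\operatorname{int}C$, condition (11) implies (5) with $q_n(v)$ replaced by $q_n(v)-\frac\sigma2\|\tilde x_n-z_n\|^2$. In (6), the term $\|z_n-\tilde x_n\|^2$ then acquires the factor $1-\sigma$. Step 2 goes through with $(1-\sigma)\kappa$ in place of $\kappa$, and the modified $q_n(v)$ still tends to zero. Steps 3 and 4 now apply, with Case I of Remark 3.3 in place of (B′). □
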